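# On the price of not knowing the cost function in resource allocation problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuous resource allocation problem with submodular constraints and costs $\sum_i a_i f(x_i/a_i+b_i)$, one solution is optimal for every convex function $f$. We determine what remains of this property under other constraints. To each polyhedron or compact convex set we assign an exchange rate $\kappa\ge 1$: the largest ratio of gain to loss in a move away from an efficient point. For even $f$, the best approximation ratio that can be guaranteed for all $(a,b)$ without knowing $f$ is exactly $\kappa$, on every individual set. The lexicographically optimal solution attains this ratio in cost, and the quadratic optimum attains it in norm. We also find the exact ratio, as a function of $\kappa$ alone, with which the $p$-norm optimum approximates the $q$-norm optimum. When functions that are not even are admitted, the best ratio is either $\kappa$ or infinite, and we characterize the two cases. Applications include overlapping capacity constraints, network flows, and storage with conversion losses.

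## 1 Introduction

A resource allocation problem (RAP) asks for a cheapest division of a resource over $n$ activities. Schoot Uiterkamp, Gerards, and Hurink [16] observed that in most applications the cost of activity $i$ has the form $a_if(x_i/a_i+b_i)$, with a convex function $f$ shared by all activities. For continuous variables and submodular constraints, they showed that the optimum for $f(y)=y^2/2$ is optimal for every $f$. This extends results in [18, 4, 13]. By a theorem of Fujishige [4], the same solution is also lexicographically optimal. A planner therefore does not need to know $f$.

This property is fragile. It can be lost when a battery has conversion losses, or when an activity is subject to two crossing capacity constraints. We therefore ask: *on a given feasible set, how much does it cost not to know $f$, and is the reduction to the quadratic problem still a good way to proceed?*

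In this article, we answer both questions for every polyhedron and every compact convex set. The answer is a single number, the exchange rate $\kappa$ of the set. Under submodular constraints, an efficient allocation can be improved by one unit for some activities only by giving up at least one unit for others, and $\kappa=1$. In general, giving up one unit may yield up to $\kappa$ units. We show that, for even cost functions, the best guarantee on the set is the same as on a line of slope $\kappa$ in the plane.

In the literature, the exact case is well understood. Kruglyak and Setterqvist [11] characterized the compact convex sets all of whose translates have a simultaneous minimizer (see also [9]). Schoot Uiterkamp [15] proved that a compact convex set has a simultaneous minimizer for all $(a,b)$ precisely when it is a base polyhedron or, if only even $f$ are considered, a bisubmodular polyhedron. These results give no guarantee on other sets.

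Approximate simultaneous minimization was studied by Goel and Meyerson [7] and by Gupta, Moondra, and Singh [8], who give bounds for various classes of problems. Our lower bound uses the conflict between peak and total load that is familiar from this work. For affine subspaces, bounds that are uniform in the weights follow from the theory of weighted least squares [2] and are related to circuit imbalances [3]. Bounds in $\ell_p$ for electrical flows are obtained by interpolation in [12]. Section 5.2 shows that a bound in terms of circuits can overestimate the true ratio by an unbounded factor.

The exchange rate is a variant of Geoffrion's trade-off bound for properly efficient points [6]. Its role resembles that of the rank quotient in the analysis of the greedy algorithm [10]. We are not aware of an earlier exact formula for the best simultaneous guarantee on a general set.

Our contributions are the following.

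1. We prove that the best simultaneous guarantee is exactly $\kappa$, and that two classical solutions attain it (Theorem 1). The main tool for the quadratic optimum is a decomposition of normal vectors that extends the level-set decomposition of submodular optimization to general convex sets (Lemma 4).
2. We determine the exact guarantee when the quadratic is replaced by another strictly convex function, when the true cost is a given power, and when $f$ need not be even (Theorems 2–4).
3. We compute or bound $\kappa$ for three families of constraints that are not submodular.

Section 2 contains the definitions and Section 3 the main result. Section 4 treats the variants, Section 5 the applications, and Section 6 concludes.

## 2 Problem formulation and preliminaries

### 2.1 Notation and definitions

Throughout, $\mathcal C\subseteq\mathbb R^n$ is nonempty and is either a polyhedron or a compact convex set. All variables are continuous. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, and apply these operations and $\operatorname{sgn}$ to vectors entrywise. The vector of ones is $\bar e$.

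Given $a\in\mathbb R^n_{>0}$ and $b\in\mathbb R^n$, the *level* of activity $i$ is $y_i(x)=x_i/a_i+b_i$. A *shape* is a convex function $f:\mathbb R\to[0,\infty)$ with $f(0)=0$. We study the problem
$$\min_{x\in\mathcal C}\ \Phi_f(x):=\sum_i a_i f(y_i(x)).$$
Put $f_\tau(y)=(|y|-\tau)^+$. Every even shape is an integral of the functions $f_\tau$, $\tau\ge0$, with respect to a nonnegative measure. Likewise, every shape is a nonnegative mixture of the functions $(y-\tau)^+$ and $(-y-\tau)^+$, $\tau\ge0$.

Let $\rho\ge1$. A point $x\in\mathcal C$ is a *$\rho$-approximation* for $f$ if $\Phi_f(x)\le\rho\,\Phi_f(z)$ for all $z\in\mathcal C$. It is a *scaled $\rho$-approximation* if
$$\sum_i a_i f(y_i(x)/\rho)\le\Phi_f(z)\qquad\text{for all }z\in\mathcal C.$$
The first property implies the second, since $f(y/\rho)\le f(y)/\rho$. For $f=|y|^q$, the second property says that the weighted $q$-norm of the levels is within a factor $\rho$ of its minimum. For $a=\bar e$, requiring it for all even shapes amounts to a $\rho$-approximation in every monotone symmetric norm, as in [7, 8].

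A *price* at $x\in\mathcal C$ is a vector $s$ with $s^\top(z-x)\ge0$ for all $z\in\mathcal C$. Equivalently,
$$\sum_i a_is_i\,y_i(x)\le\sum_i a_is_i\,y_i(z)\qquad\text{for all }z\in\mathcal C.\tag{1}$$
The prices at $x$ form a closed convex cone $\mathcal P(x)$.

A *surrogate* is an even, differentiable, strictly convex shape $h$ with unbounded derivative. The unique minimizer $x^h$ of $\Phi_h$ is characterized by $(h'(y_i(x^h)))_i\in\mathcal P(x^h)$. For $h(y)=y^2/2$ we denote it by $x^{Q}$. By $x^{\rm lex}$ we denote a point that lexicographically minimizes the vector of the numbers $|y_i(x)|$, sorted in non-increasing order.

We use two known facts.

**Minimax principle** [17]. Let $\mathcal B$ be compact and convex, let $\mathcal Z$ be convex, and let $F(s,z)$ be affine in each argument. If for each $z\in\mathcal Z$ some $s\in\mathcal B$ has $F(s,z)\ge0$, then one $s\in\mathcal B$ has $F(s,z)\ge0$ for all $z\in\mathcal Z$.

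**Greedy optimality** [5]. Let $r$ be a submodular function. If $g$ is a price at a point of the base polyhedron of $r$, then so is $(\varphi(g_i))_i$ for every non-decreasing $\varphi$. If $g$ is a price at a point of the submodular polyhedron $\{x:\sum_{i\in X}x_i\le r(X)\ \forall X\}$, then $g\le0$ and $\operatorname{sgn}g$ is also a price there.

### 2.2 The exchange rate

A sign vector $\sigma\in\{-1,0,1\}^n$ records which variables we wish to decrease ($\sigma_i=1$), increase ($\sigma_i=-1$), or ignore. The *gain* and *loss* of a move $d$ are
$$G_\sigma(d)=\sum_i(\sigma_id_i)^-,\qquad L_\sigma(d)=\sum_i(\sigma_id_i)^+.$$
A point $x\in\mathcal C$ is *$\sigma$-efficient* if no $z\in\mathcal C$ has $L_\sigma(z-x)=0<G_\sigma(z-x)$. This holds in particular if some price at $x$ has sign vector $\sigma$. For a $\sigma$-efficient point $x$, let $\kappa(x,\sigma)$ be the least $k\ge1$ such that
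$$G_\sigma(z-x)\le k\,L_\sigma(z-x)\qquad\text{for all }z\in\mathcal C,\tag{2}$$
or $\infty$ if there is no such $k$. The *exchange rate* $\kappa=\kappa(\mathcal C)$ is the supremum of all these numbers. It does not depend on $a$, $b$, or $f$. For example, the line $kx_1+x_2=1$ with $k\ge1$ has exchange rate $k$.

For a dual description, let $\mathcal B(\sigma,k)$ be the box of vectors with sign vector $\sigma$ whose nonzero entries have absolute values in $[1,k]$. Then
$$\psi_k(d):=kL_\sigma(d)-G_\sigma(d)=\max_{s\in\mathcal B(\sigma,k)}s^\top d.\tag{3}$$

**Lemma 1.** *Let $1\le k<\infty$.*

1. *Inequality (2) holds if and only if $\mathcal P(x)$ meets $\mathcal B(\sigma,k)$.*
2. *The exchange rate is the supremum of the finite values $\kappa(x,\sigma)$.*
3. *We have $\kappa\le k$ if and only if $\mathcal P(x)$ meets $\mathcal B(\operatorname{sgn}g,k)$ for all $x\in\mathcal C$ and $g\in\mathcal P(x)$.*

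*Proof.* Part 1 follows from (3) and the minimax principle. Part 3 follows from Parts 1 and 2.

For Part 2, let $x$ be $\sigma$-efficient. Then $x$ minimizes $\sigma^\top v$ over all $v\in\mathcal C$ with $\sigma_iv_i\le\sigma_ix_i$ for all $i$. If $\mathcal C$ is a polyhedron, linear programming duality gives $\mu\ge0$ with $(\sigma_i(1+\mu_i))_i\in\mathcal P(x)$. Hence $\kappa(x,\sigma)$ is finite.

If $\mathcal C$ is compact, we use a density argument in the spirit of [1]. Suppose that all finite values are at most $k$. For $M\ge1$, let $x^M$ minimize $\psi_M(v-x)$ over $v\in\mathcal C$. Since $\psi_M$ is subadditive, $\psi_M(z-x^M)\ge0$ for all $z\in\mathcal C$. Thus $x^M$ is $\sigma$-efficient and $\kappa(x^M,\sigma)$ is finite, so $\psi_k(z-x^M)\ge0$ for all $z\in\mathcal C$.

Moreover, $\psi_M(x^M-x)\le0$. Hence any limit point $v$ of $x^M$ as $M\to\infty$ has $L_\sigma(v-x)=0$. By efficiency, $v$ agrees with $x$ on the support of $\sigma$. Passing to the limit gives $\psi_k(z-x)\ge0$, that is, $\kappa(x,\sigma)\le k$. ∎

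By Part 3 and greedy optimality, base polyhedra have exchange rate 1.

## 3 The best guarantee that is independent of the cost function

The goal of this section is to prove the following theorem.

**Theorem 1.** *Let $\kappa$ be the exchange rate of $\mathcal C$.*

1. *If $\kappa<\infty$, then $x^{\rm lex}$ is a $\kappa$-approximation for all $(a,b)$ and all even shapes.*
2. *If $\kappa<\infty$, then $x^{Q}$ is a scaled $\kappa$-approximation for all $(a,b)$ and all even shapes.*
3. *If $1\le\rho<\kappa$, then there are parameters $(a,b)$ and two even shapes such that no point of $\mathcal C$ is a scaled $\rho$-approximation for both.*

Thus the best guarantee is $\kappa$ under both notions of approximation. The scaling in Part 2 cannot be dropped. On the line $2x_1+x_2=1$ with $a=\bar e$ and $b=0$, the point $x^Q=(2/5,1/5)$ has positive cost for $f_{1/3}$, while $(1/3,1/3)$ has cost zero.

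### 3.1 The lexicographic optimum

Both upper bounds are certified by a price that is supported on the activities with large levels.

**Lemma 2.** *Let $x,z\in\mathcal C$ have levels $y$ and $w$, and let $\tau\ge0$ and $\omega\ge1$. Suppose that $s\in\mathcal P(x)$ satisfies, for all $i$,*
$$s_iy_i\ge0,\qquad |s_i|\le\kappa,\qquad s_i=0\text{ if }|y_i|\le\tau,\qquad |s_i|\ge1\text{ if }|y_i|>\omega\tau.$$
*Then $\sum_i a_i(|y_i|-\omega\tau)^+\le\kappa\sum_i a_i(|w_i|-\tau)^+$.*

*Proof.* Using (1) in the second step, we have
$$\sum_i a_i(|y_i|-\omega\tau)^+\le\sum_i a_i|s_i|(|y_i|-\tau)\le\sum_i a_i|s_i|(|w_i|-\tau)\le\kappa\sum_i a_i(|w_i|-\tau)^+.\qquad∎$$

*Proof of Theorem 1, Part 1.* Let $y$ be the levels of $x^{\rm lex}$ and fix $\tau\ge0$. Put $\sigma_i=\operatorname{sgn}y_i$ if $|y_i|>\tau$, and $\sigma_i=0$ otherwise.

The point $x^{\rm lex}$ is $\sigma$-efficient. Indeed, a small step with gain and without loss would lower one of the absolute levels above $\tau$ and raise none of them. The remaining absolute levels would stay below these, so the step would be a lexicographic improvement.

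By Lemma 1, there is a price in $\mathcal B(\sigma,\kappa)$ at $x^{\rm lex}$. Lemma 2 with $\omega=1$ proves the claim for $f_\tau$. Integration over $\tau$ proves it for all even shapes. ∎

### 3.2 The quadratic optimum

The quadratic optimum need not be efficient for the sign vectors just used. We only know that its whole vector of levels is a price. We therefore split this price into prices with nested supports. The essential step is that a price with entries of comparable size can be subtracted without leaving the cone.

**Lemma 3.** *Let $\kappa<\infty$ and $0\ne g\in\mathcal P(x)$. Put $\sigma=\operatorname{sgn}g$ and let $0<\epsilon<\min_{g_i\ne0}|g_i|/\kappa$. Then there is an $s\in\mathcal B(\sigma,\kappa)$ such that both $s$ and $g-\epsilon s$ belong to $\mathcal P(x)$.*

*Proof.* For $s\in\mathcal B(\sigma,\kappa)$ and $(z,z')\in\mathcal C\times\mathcal C$, define
$$F(s,z,z')=(g-\epsilon s)^\top(z-x)+\epsilon s^\top(z'-x).$$
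It suffices to find one $s$ with $F(s,z,z')\ge0$ for all $(z,z')$, since we may then put $z=x$ or $z'=x$. By the minimax principle, we may let $s$ depend on $(z,z')$.

Let $\hat z$ minimize $g^\top v$ over all $v\in\mathcal C$ with $\sigma_iv_i\le\sigma_iz_i$ for all $i$. The minimum is attained, either by compactness or because this is a feasible linear program bounded below by $g^\top x$. The point $\hat z$ is $\sigma$-efficient, since a move with gain and without loss would stay in this region and lower $g^\top v$.

By Lemma 1, there is an $s\in\mathcal B(\sigma,\kappa)$ that is a price at $\hat z$. By the choice of $\epsilon$, the vector $g-\epsilon s$ has sign vector $\sigma$. Therefore
$$F(s,z,z')\ge F(s,\hat z,z')=g^\top(\hat z-x)+\epsilon s^\top(z'-\hat z)\ge0.\qquad∎$$

**Lemma 4.** *Let $\kappa<\infty$ and $g\in\mathcal P(x)$. Then*
$$g=\int_0^\infty s(t)\,dt$$
*for a step function $s:[0,\infty)\to\mathcal P(x)$ with at most $n$ nonzero steps and the following property. For each $i$ there is a $t_i\ge0$ such that $1\le\operatorname{sgn}(g_i)\,s_i(t)\le\kappa$ for $t<t_i$, and $s_i(t)=0$ for $t\ge t_i$. In particular,*
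$$|g_i|/\kappa\le t_i\le|g_i|.\tag{4}$$

*Proof.* We use induction on the size of the support of $g$. The case $g=0$ is trivial. Otherwise, let $\sigma=\operatorname{sgn}g$ and consider all pairs $(\lambda,s)$ such that
$$\lambda\ge0,\qquad s\in\mathcal P(x)\cap\mathcal B(\sigma,\kappa),\qquad g-\lambda s\in\mathcal P(x),\qquad \sigma_i(g_i-\lambda s_i)\ge0\ \text{ for all }i.$$
These pairs form a compact set, which is nonempty by Lemma 3. Choose a pair with maximal $\lambda$ and put $g'=g-\lambda s$.

Suppose that $\operatorname{sgn}g'=\sigma$. Lemma 3 applied to $g'$ gives $\epsilon>0$ and a vector $s'$. By convexity, the pair $(\lambda+\epsilon,(\lambda s+\epsilon s')/(\lambda+\epsilon))$ is admissible, which contradicts maximality. Hence $g'$ has smaller support than $g$.

Put $s(t)=s$ on $[0,\lambda)$ and continue with the step function of $g'$, shifted by $\lambda$. Finally, (4) follows from $|g_i|=\int_0^{t_i}|s_i(t)|\,dt$. ∎

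For $\kappa=1$, this is the usual decomposition of $g$ into signed indicator vectors of its level sets.

*Proof of Theorem 1, Part 2.* Apply Lemma 4 to the vector $y$ of levels of $x^Q$, which is a price at $x^Q$. By (4), the price $s(\tau)$ satisfies the assumptions of Lemma 2 with $\omega=\kappa$. Dividing the resulting inequality by $\kappa$ gives $\sum_i a_if_\tau(y_i/\kappa)\le\Phi_{f_\tau}(z)$ for all $z\in\mathcal C$. Now integrate over $\tau$. ∎

### 3.3 The lower bound

By Lemma 1, it suffices to consider a $\sigma$-efficient point $x$ with $1<k:=\kappa(x,\sigma)<\infty$. Replacing $(x_i,b_i)$ by $(-x_i,-b_i)$ does not affect even shapes, so we may assume that $\sigma\ge0$. Let $S$ be the support of $\sigma$ and fix $s\in\mathcal P(x)\cap\mathcal B(\sigma,k)$. The next lemma shows that suitable parameters isolate a single exchange at rate $k$.

**Lemma 5.** *There are $d\in\mathbb R^S$, points $z^m\in\mathcal C$, and numbers $\lambda_m>0$, $m\in\mathbb N$, with the following properties.*

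1. *Put $I=\{i:d_i>0\}$ and $J=\{i:d_i<0\}$. Then $\sum_{I}d_i=1$ and $\sum_J|d_i|=k$. Moreover, $s_i=k$ on $I$ and $s_i=1$ on $J$.*
2. *Let $u\in\mathbb R^S$, $\alpha\in\mathbb R^S_{>0}$, and a shape $f$ with $f'(0)=0$ be given. Then there are parameters $(a^m,b^m)$, with $a^m_i=\lambda_m\alpha_i$ on $S$, under which $x$ has levels $u$ on $S$ and $0$ elsewhere, and*
$$\Phi_f(z^m)/\lambda_m\ \to\ \sum_{i\in S}\alpha_if(u_i+d_i/\alpha_i).$$

*Proof.* By the minimality of $k$, there are $z^m\in\mathcal C$ with $\lambda_m:=L_\sigma(z^m-x)>0$ and $G_\sigma(z^m-x)/\lambda_m\to k$. Put $d^m=(z^m-x)/\lambda_m$. The restrictions of $d^m$ to $S$ are bounded, so we may assume that they converge to a vector $d$. This vector has loss $1$ and gain $k$. Since $s$ is a price,
$$0\le\sum_{I}s_id_i-\sum_Js_i|d_i|\le k\sum_Id_i-\sum_J|d_i|=0.$$
Equality holds throughout, which proves Part 1.

For Part 2, the weights on $S$ are prescribed, and the levels of $z^m$ on $S$ will be $u_i+d^m_i/\alpha_i$. For $i\notin S$, put $a_i^m=\lambda_m\beta$, where $\beta$ is so large that $\beta f(d_i^m/\beta)\le1/m$. This is possible because $f'(0)=0$. Finally, choose $b^m$ so that $x$ has the required levels. ∎

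*Proof of Theorem 1, Part 3.* Choose $(x,\sigma)$ as above with $k>\rho$, and choose $\epsilon>0$ with $k/\rho-(n+1)k\epsilon>1$. Apply Lemma 5 with $f=f_\epsilon$ and
$$(u_i,\alpha_i)=(1,|d_i|)\ \text{ on }J,\qquad (u_i,\alpha_i)=(0,\epsilon)\ \text{ on }S\setminus J.$$
Then $\lim_m\Phi_{f_\epsilon}(z^m)/\lambda_m\le\sum_Id_i=1$.

Suppose that, under $(a^m,b^m)$, a feasible point with levels $y$ is a scaled $\rho$-approximation for both $f_1$ and $f_\epsilon$. Since $\Phi_{f_1}(x)=0$, we have $|y_i|\le\rho$ for all $i$. By (1), $\sum_S\alpha_is_iy_i\ge k$, and therefore $\sum_J\alpha_iy_i\ge k-nk\epsilon\rho$. It follows that
$$\Phi_{f_\epsilon}(z^m)/\lambda_m\ge\sum_J\alpha_i(y_i/\rho-\epsilon)\ge k/\rho-(n+1)k\epsilon.$$
This is impossible for large $m$. ∎

Theorem 1 and the characterization in [15] together show that the compact convex sets with $\kappa=1$ are exactly the bisubmodular polyhedra.

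## 4 Exact guarantees for other surrogates and classes of shapes

In Sections 4.1 and 4.2 we assume that $\kappa<\infty$. The lower bounds there follow from one lemma, which transfers a guarantee on $\mathcal C$ to a line in the plane. It is proved in Appendix A.

**Lemma 6.** *Let $h$ be a surrogate and $f$ an even shape with $f'(0)=0$. Suppose that $x^h$ is a scaled $\rho$-approximation for $f$ for all $(a,b)$. Let $k=\kappa(x,\sigma)\in(1,\infty)$ for some $\sigma$-efficient point $x$. Then, for all $t,A,B>0$ and $\delta\in\{-1,1\}$, and with $T=(h')^{-1}(kh'(t))$,*
$$Af(T/\rho)+Bf(t/\rho)\le Af(T+\delta/A)+Bf(t-\delta k/B).\tag{5}$$

### 4.1 Other surrogates

On base polyhedra, all strictly convex surrogates give the same solution [16, Corollary 3]. On other sets, the choice matters. Define
$$\omega_h(k)=\sup_{t>0}\frac{(h')^{-1}(kh'(t))}{t}.$$

**Theorem 2.** *The least $\rho$ such that $x^h$ is a scaled $\rho$-approximation for all $(a,b)$ and all even shapes is $\max(\kappa,\omega_h(\kappa))$. If this number is infinite, there is no such $\rho$.*

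*Proof.* Suppose that $\rho=\max(\kappa,\omega_h(\kappa))$ is finite, and let $y$ be the levels of $x^h$. Apply Lemma 4 to $g=(h'(y_i))_i$. If $|y_i|\le\tau$, then $t_i\le h'(\tau)$. If $|y_i|>\rho\tau$, then $|g_i|>\kappa h'(\tau)$ and so $t_i>h'(\tau)$. Hence Lemma 2 applies to $s(h'(\tau))$ with $\omega=\rho$. Divide by $\rho\ge\kappa$ and integrate over $\tau$.

Conversely, any valid $\rho$ is at least $\kappa$ by Theorem 1. This settles the case $\kappa=1$. If $\kappa>1$, use (5) with $\delta=-1$, $A=1/T$, and $f=f_{t+k/B}$. The right-hand side vanishes, so $T/\rho\le t+k/B$. Letting $B\to\infty$ and $k\to\kappa$, and taking the supremum over $t$, gives $\rho\ge\omega_h(\kappa)$. ∎

The inequality $\omega_h(k)\le k$ says that $h'(kt)\ge kh'(t)$ for all $t>0$. Since every $k\ge1$ is the exchange rate of a line, we obtain the following.

**Corollary 1.** *A surrogate $h$ gives the best possible scaled guarantee on every set if and only if $h'(t)/t$ is non-decreasing for $t>0$. For $h=|y|^p$, the guarantee is $\kappa$ if $p\ge2$ and $\kappa^{1/(p-1)}$ if $1<p<2$.*

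### 4.2 Power costs

For $1<q<\infty$, put $q'=q/(q-1)$ and define, for $\theta>0$,
$$K_q(\theta)=\max_{0\le\pi\le1}\frac{(1-\pi+\pi\theta^{q'})^{1/q'}}{1-\pi+\pi\theta}.$$
This is the classical Kantorovich-type bound on a ratio of power means. It satisfies $K_q(\theta)=K_q(1/\theta)$, and for $\theta\ne1$ differentiation gives
$$K_q(\theta)^{q'}=\frac{\theta^{q'}-\theta}{(q'-1)(\theta-1)}\left(\frac{\theta^{q'}-1}{q\,(\theta^{q'}-\theta)}\right)^{q'}.$$

**Theorem 3.** *Let $1<p,q<\infty$. The least $\rho$ such that the optimum for $|y|^p$ is a scaled $\rho$-approximation for $|y|^q$ for all $(a,b)$ is*
$$K_q\big(\kappa^{(p-q)/(p-1)}\big).$$

*Proof.* We first prove the upper bound. Let $y$ be the levels of the optimum $x$ for $|y|^p$. We may assume that $y\neq0$. Apply Lemma 4 to the price $g$ with $g_i=\operatorname{sgn}(y_i)|y_i|^{p-1}$. Put $\gamma=(q-p)/(p-1)>-1$ and
$$c=(\gamma+1)\int_0^\infty t^\gamma s(t)\,dt.$$
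This is a finite nonnegative combination of prices at $x$, hence a price, and it has the same signs as $y$.

For $t\le t_i$, the function $v_i(t)=\int_0^t|s_i|$ lies between $t$ and $\kappa t$. Moreover,
$$(\gamma+1)\int_0^{t_i}v_i(t)^\gamma|s_i(t)|\,dt=|g_i|^{\gamma+1}=|y_i|^{q-1}.$$
Thus $|c_i|=\theta_i|y_i|^{q-1}$ for some $\theta_i$ between $1$ and $\kappa^{-\gamma}$.

Let $w$ be the levels of any feasible point. By (1) and Hölder's inequality,
$$\sum_i a_i\theta_i|y_i|^q\le\sum_i a_ic_iw_i\le\Big(\sum_i a_i\theta_i^{q'}|y_i|^q\Big)^{1/q'}\Big(\sum_i a_i|w_i|^q\Big)^{1/q}.$$
With the probabilities $\pi_i=a_i|y_i|^q/\sum_ja_j|y_j|^q$, this becomes
$$\Big(\sum_i a_i|y_i|^q\Big)^{1/q}\le\frac{(\sum_i\pi_i\theta_i^{q'})^{1/q'}}{\sum_i\pi_i\theta_i}\Big(\sum_i a_i|w_i|^q\Big)^{1/q}.$$
Replace each $\theta_i$ by a mixture of $1$ and $\kappa^{-\gamma}$ with the same mean. This preserves the denominator and, by convexity, does not decrease the numerator. Hence the fraction is at most $K_q(\kappa^{-\gamma})$.

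For the lower bound we may assume that $\kappa>1$. Apply Lemma 6 with $t=1$, so that $T=k^{1/(p-1)}$. Multiplying $A$ and $B$ by an arbitrary common factor and using both signs $\delta$, we obtain
$$\frac{AT^q+B}{\rho^q}\le\min\{A|w_1|^q+B|w_2|^q:\ kAw_1+Bw_2=kAT+B\}=\frac{(kAT+B)^q}{(Ak^{q'}+B)^{q-1}}.$$
The last step is the equality case of Hölder's inequality.

Now take $A=\pi/T^q$ and $B=1-\pi$ with $0<\pi<1$, and put $\theta=k^{-\gamma}$. Then $kAT=\pi\theta$ and $Ak^{q'}=\pi\theta^{q'}$. Taking the supremum over $\pi$ gives $\rho\ge K_q(k^{-\gamma})$. Finally, let $k\to\kappa$. ∎

For the quadratic optimum and fixed $q$, this ratio is $1+O((\kappa-1)^2)$ as $\kappa\to1$. Thus a small increase of the exchange rate has only a second-order effect on power costs.

### 4.3 Shapes that are not even

A general shape treats positive and negative levels separately. The following condition says that prices can do the same.

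**Condition 1.** *For all $x\in\mathcal C$ and $g\in\mathcal P(x)$, both $g^+$ and $-g^-$ belong to $\mathcal P(x)$.*

**Theorem 4.** *If Condition 1 holds, then Parts 1 and 2 of Theorem 1 hold for all shapes. If it fails, then for every finite $\rho$ there are parameters $(a,b)$ and two shapes such that no point of $\mathcal C$ is a scaled $\rho$-approximation for both.*

*Proof.* Assume Condition 1 and let $s$ be as in Lemma 2. Since $s^+$ is a price,
$$\sum_i a_i(y_i-\omega\tau)^+\le\sum_i a_is_i^+(y_i-\tau)\le\sum_i a_is_i^+(w_i-\tau)\le\kappa\sum_i a_i(w_i-\tau)^+.$$
The price $-s^-$ gives the same inequality for $-y$ and $-w$. Thus the proofs in Section 3 apply to each of the functions $(y-\tau)^+$ and $(-y-\tau)^+$, and hence to all shapes. The second statement is proved in Appendix B. ∎

Base polyhedra satisfy Condition 1 by greedy optimality. On them, adding an affine function to $f$ changes $\Phi_f$ only by a constant, so every convex $f$ can be replaced by a shape. Theorem 4 therefore contains the continuous reduction result for submodular constraints in [16].

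## 5 Impact on applications

### 5.1 Overlapping capacity constraints

Suppose that the activities are subject to bounds $l\le x\le u$ and to several systems of submodular capacities. That is, for each $j$, the restriction of $x$ to a set $\mathcal N_j$ of activities must lie in a submodular polyhedron.

**Corollary 2.** *If each activity belongs to at most $\Delta\ge1$ of the sets $\mathcal N_j$, then $\kappa\le\Delta$ and Condition 1 holds. The bound is attained for every integer $\Delta$.*

*Proof.* By linear programming duality, a price at $x$ has the form $g=g'+\nu$. Here $g'=\sum_jg^j$ is a sum of prices $g^j\le0$ of the individual systems, and $\nu$ is a price of the box. The latter means that $\nu_i>0$ only if $x_i=l_i$, and $\nu_i<0$ only if $x_i=u_i$.

By greedy optimality, $s=\sum_j\operatorname{sgn}g^j$ is a price, and it lies in $\mathcal B(\operatorname{sgn}g',\Delta)$. Wherever $\operatorname{sgn}g_i\ne\operatorname{sgn}g_i'$, replace $s_i$ by $\operatorname{sgn}g_i$. Each change has the sign of $\nu_i$, so the result is a price in $\mathcal B(\operatorname{sgn}g,\Delta)$. Lemma 1 gives $\kappa\le\Delta$.

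If $g_i>0$, then $x_i=l_i$, so $g^+$ is a price. Replacing $\nu_i$ by $-g_i'\ge0$ at these indices shows that $-g^-$ is a price.

For tightness, take $x\in[0,1]^{\Delta+1}$ with $x_0+x_j\le1$ for $j=1,\dots,\Delta$, and $\sigma=-\bar e$. The point $(1,0,\dots,0)$ is $\sigma$-efficient, and moving to $(0,1,\dots,1)$ has loss $1$ and gain $\Delta$. ∎

For example, let the activities be pairs of a user and a time slot, with capacities per user and per slot. Then $x^{\rm lex}$ costs at most twice the optimum for every shape, whatever the size of the instance.

### 5.2 Linear equations and network flows

Let $\mathcal Q=\{x\in\mathbb R^{n'}:Mx=c,\ l\le x\le u\}$, and suppose that only the first $n$ variables carry costs. The relevant set $\mathcal C$ is the projection of $\mathcal Q$ onto these variables.

A nonzero vector of $\ker M$ is *elementary* if its support is minimal. Let $\chi$ be the maximum of $1$ and all ratios $\sum_{i\le n,\,i\ne j}|d_i|/|d_j|$, where $d$ is elementary, $j\le n$, and $d_j\ne0$.

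**Corollary 3.** *We have $\kappa\le\chi$. Equality holds if $n=n'$ and some point of $\mathcal Q$ satisfies all bounds strictly.*

*Proof.* Let $x$ be $\sigma$-efficient and $z\in\mathcal C$, and lift both points to $\mathcal Q$. Their difference is a sum of elementary vectors whose nonzero entries agree in sign with it [3, Lemma 2.1]. Each summand $d$ is a feasible move from $x$, and gain and loss are additive over the summands. If $G_\sigma(d)>0$, efficiency gives an index $j\le n$ with $\sigma_jd_j>0$. Hence $G_\sigma(d)\le\chi|d_j|\le\chi L_\sigma(d)$.

For equality, assume that $\chi>1$ is attained by $(d,j)$, and let $x$ satisfy all bounds strictly. On the support of $d$, choose $g$ with $g^\top d=0$, $g_jd_j>0$, and $g_id_i<0$ for $i\ne j$. Every kernel vector supported there is a multiple of $d$. Thus $g$ extends to a vector orthogonal to $\ker M$, which is a price at $x$. For the sign vector of this price, a small step along $d$ has ratio of gain to loss $\chi$. ∎

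For network flows, the elementary vectors are the cycles of the underlying undirected graph. This has three consequences.

- Suppose that all arcs carry costs, some flow satisfies all bounds strictly, and a longest cycle has length $\ell\ge2$. Then $\kappa=\ell-1$. In particular, computing $\kappa$ is NP-hard, by reduction from the Hamiltonian cycle problem.
- If every arc with a cost is incident with one of $j$ given nodes, then $\kappa\le2j-1$, and a cycle of length $2j$ attains this bound. For even shapes, this extends Veinott's theorem [18] from one source to several.
- The doubly stochastic $m\times m$ matrices, $m\ge2$, have $\kappa=2m-1$. They form a face of the doubly substochastic matrices, for which $\chi\ge2m-1$ after adding slack variables, while $\kappa\le2$ by Corollary 2. Thus neither the circuits nor the worst face of a polyhedron give the right order of magnitude in general.

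### 5.3 Storage operation with conversion losses

In the storage model of [16], the changes $v_i$ of the stored energy satisfy nested constraints and range over a base polyhedron $\mathcal V$. We add charging and discharging efficiencies $\eta_c,\eta_d\in(0,1]$, with round-trip efficiency $\eta=\eta_c\eta_d$. In interval $i$, the device then draws $\phi(v_i)=\max(v_i/\eta_c,\eta_dv_i)$. Given a base load $b_i$, the import from the grid is $(\phi(v_i)+b_i)^+$, where a surplus is discarded at no cost.

Minimizing the total cost of these imports is our problem with $a=\bar e$ on the polyhedron
$$\mathcal C=\{x:\ \text{there is a }v\in\mathcal V\text{ with }x_i\ge\phi(v_i)\text{ for all }i\}.$$

**Corollary 4.** *This set has $\kappa\le1/\eta$.*

*Proof.* Let $g\in\mathcal P(x)$ have support $S$, and let $v\in\mathcal V$ correspond to $x$. Then $g\ge0$, we have $x_i=\phi(v_i)$ on $S$, and $v$ minimizes $\sum_ig_i\phi(v_i)$ over $\mathcal V$. Hence there are subgradients $\theta_i\in[\eta_d,1/\eta_c]$ of $\phi$ at $v_i$ such that $(g_i\theta_i)_i$ is a price of $\mathcal V$ at $v$. By greedy optimality, so is the indicator vector of $S$.

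For $z\in\mathcal C$ with corresponding $v'\in\mathcal V$, we get
$$\sum_{i\in S}(z_i-x_i)/\theta_i\ge\sum_{i\in S}(v_i'-v_i)\ge0.$$
Thus the vector with entries $1/(\eta_c\theta_i)\in[1,1/\eta]$ on $S$ and $0$ elsewhere is a price at $x$. Lemma 1 completes the proof. ∎

Consequently, the schedule that minimizes the sum of squared imports is within a factor $1/\eta$ of both the least peak import and the least total import, for any horizon. If $\eta=0.8$, Theorem 3 shows that its cubic cost is at most $K_3(1.25)^3<1.01$ times the minimum.

## 6 Conclusions and outlook

We showed that the reduction to quadratic costs is the case $\kappa=1$ of a result that holds on all polyhedra and compact convex sets. For even shapes, the exchange rate is exactly the price of not knowing the cost function, and in norm no solution has a better guarantee than the quadratic optimum. The same number determines the exact guarantee of every surrogate and of every pair of powers.

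Our upper bounds hold for each choice of $(a,b)$, but the matching lower bounds use very unequal weights. For a fixed weight vector, such as $a=\bar e$, the best guarantee can be smaller, and we have not determined it. It would also be useful to identify further classes of constraints for which $\kappa$ can be computed efficiently.

## Appendix A: Proof of Lemma 6

We use the notation of Section 3.3. For $\epsilon>0$, put $\alpha_i=Ad_i$ on $I$, $\alpha_i=B|d_i|/k$ on $J$, and $\alpha_i=\epsilon$ on the rest of $S$. For $i\in S$, define
$$u_i=(h')^{-1}(h'(t)s_i),\qquad w_i=u_i+\delta d_i/\alpha_i.$$
The set $I$ has total weight $A$, and $(u_i,w_i)=(T,T+\delta/A)$ there. The set $J$ has total weight $B$, and $(u_i,w_i)=(t,t-\delta k/B)$ there. On the rest of $S$, $w_i=u_i$ does not depend on $\epsilon$. It therefore suffices to prove
$$\sum_S\alpha_if(u_i/\rho)\le\sum_S\alpha_if(w_i)\tag{6}$$
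and to let $\epsilon\to0$.

If $\delta=1$, apply Lemma 5 to $(u,\alpha,f)$. The gradient of $\Phi_h$ at $x$ is the price $h'(t)s$, so $x=x^h$. Comparing $x$ with $z^m$ and letting $m\to\infty$ gives (6).

If $\delta=-1$, apply Lemma 5 to $(w,\alpha,h)$. Now $x$ has levels $w$ on $S$, and $\Phi_h(z^m)/\lambda_m\to\sum_S\alpha_ih(u_i)$. Let $y^m$ be the levels of $x^h$ under $(a^m,b^m)$. By (1) and $\sum_Ss_id_i=0$,
$$\sum_S\alpha_is_iy_i^m\ge\sum_S\alpha_is_iw_i=\sum_S\alpha_is_iu_i.$$
Since $h'(u_i)=h'(t)s_i$ and $\Phi_h(x^h)\le\Phi_h(z^m)$, it follows that
$$\sum_S\alpha_i\big[h(y_i^m)-h(u_i)-h'(u_i)(y_i^m-u_i)\big]\le\Phi_h(z^m)/\lambda_m-\sum_S\alpha_ih(u_i)\to0.$$
By strict convexity, $y_i^m\to u_i$ on $S$. Comparing $x^h$ with $x$ gives $\sum_S\alpha_if(y_i^m/\rho)\le\sum_S\alpha_if(w_i)$, and (6) follows in the limit. ∎

## Appendix B: Condition 1 is necessary for a finite guarantee

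Suppose that Condition 1 fails. After replacing $\mathcal C$ by $-\mathcal C$ if necessary, there are $x,z\in\mathcal C$ and $g\in\mathcal P(x)$ with $(g^+)^\top(z-x)<0$. Put $I=\{i:g_i>0\}$, $J=\{i:g_i<0\}$, and
$$\mathcal D=\mathcal C+\{d:\ d_i\ge0\text{ on }I,\ d_i\le0\text{ on }J\}.$$
This set is closed, convex, and $n$-dimensional. Let $c$ agree with $z$ on $I$ and with $x$ elsewhere. Then $g^\top c<g^\top x=\min_{v\in\mathcal D}g^\top v$, so $c\notin\mathcal D$.

An $n$-dimensional closed convex set is the intersection of its tangent half-spaces, that is, of the supporting half-spaces at points where the supporting hyperplane is unique [14, Theorem 18.8]. Hence there is such a point $\bar x\in\mathcal D$, with inner normal $\bar g$, for which $\bar g^\top c<\bar g^\top\bar x$.

The vector $\bar g$ is nonnegative on $I$, nonpositive on $J$, and zero elsewhere. It has entries of both signs, since otherwise $\bar g^\top c$ would equal $\bar g^\top z$ or $\bar g^\top x$. Let $S$ be its support and write $\bar x=v+d$, with $v\in\mathcal C$ and $d$ in the cone above. Since $\bar x$ minimizes the linear function $\bar g$ over $\mathcal D$, the vector $d$ vanishes on $S$ and $\bar g\in\mathcal P(v)$.

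We claim that some $z^1\in\mathcal C$ has $z^1_i<v_i$ for all $i\in S$. Otherwise, separation gives a nonzero price $e\ge0$ at $v$ that is supported in $S$. For small $\epsilon>0$, the price $\bar g+\epsilon e$ has the same signs as $\bar g$ and so supports $\mathcal D$ at $\bar x$. It is not a multiple of $\bar g$, because $\bar g$ has entries of both signs. This contradicts uniqueness. In the same way, some $z^2\in\mathcal C$ has $z_i^2>v_i$ on $S$.

Choose $\delta>0$ such that $c'=v-\delta\bar g$ satisfies $z_i^1<c_i'<z_i^2$ on $S$. Given $\epsilon>0$, put $a_i=1$ and $b_i=-c_i'$ on $S$. Outside $S$, put $b_i=0$ and take $a_i$ so large that the levels of $z^1$ and $z^2$ lie in $[-\epsilon,\epsilon]$. Then $z^1$ has cost zero for the shape $(y-\epsilon)^+$, and $z^2$ has cost zero for $(-y-\epsilon)^+$.

If $v'\in\mathcal C$ is a scaled $\rho$-approximation for both shapes, then $|v_i'-c_i'|\le\rho\epsilon$ on $S$. Therefore
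$$0\le\bar g^\top(v'-v)\le\rho\epsilon\|\bar g\|_1-\delta\|\bar g\|_2^2,$$
which is false for small $\epsilon$. ∎
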